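\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\g}{\mathbf g}
\newcommand{\s}{\mathbf s}
\newcommand{\e}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\bW}{\mathbf W}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sgn}{sgn}

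\title{Which Driftless Swimmers Exist?\\ Exact Realization in Stokes and Potential Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal strokes of a driftless swimmer moving along a line are determined by two objects on its shape manifold: a Riemannian metric $\g$, which measures the cost, and a 1-form $\cL$, which gives the velocity. We determine which analytic pairs $(\g,\cL)$ on a compact manifold come from a fluid. In a 3D Stokes flow, where the cost is the power dissipated in the fluid, every pair is produced exactly by a smooth, connected, incompressible body of prescribed volume. In a 3D potential flow, a pair is produced by such a body of prescribed volume and mass $m$ if and only if $m|\cL|_\g^2<1$. In a Stokes flow, a small enough sphere moving its surface tangentially can also realize any analytic law of translation and rotation, with any analytic cost. As a consequence, both fluids contain swimmers with no most efficient stroke, swimmers whose most efficient motions are chaotic, and swimmers with optimal shape changes that are not smooth.
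\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Abstract and physical swimmers}

A body deforming in a very viscous fluid, or in a perfect fluid without vorticity, moves at a velocity that is linear in its rate of deformation, and at a cost that is quadratic in it. Shapere and Wilczek \cite{SW} gave this fact a geometric form. Chambrion, Giraldi and Munnier \cite{CGM} made it a definition: a swimmer is essentially an analytic manifold $\cS$ of shapes, with a metric $\g$ and a 1-form $\cL$. They showed that both fluid models lead to such a structure, and studied optimal strokes for all these structures at once.

This paper is about the converse. The fluid equations might impose hidden relations between $\g$ and $\cL$, so that the optimal strokes of actual bodies would behave better than the abstract theory can guarantee. Such relations do exist when the geometry of the body is fixed. Examples are the bound of Stone and Samuel \cite{SS} for the sphere and the minimum dissipation theorem of Nasouri, Vilfan and Golestanian \cite{NVG}.

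The closest results on swimming that we know are the controllability theorems of \cite{CM} and \cite{LM}. They produce a deformation that approximately tracks one given trajectory, without prescribing its cost. Particular mechanisms of very low cost are also known, notably the two bladders of \cite{AKO} and the treadmilling body of \cite{LKGA}. Here the velocity and the cost must be obtained exactly, and along all paths of $\cS$ simultaneously. This is closer to the embedding theorem of Nash \cite{Nash}, to the universal connections of Narasimhan and Ramanan \cite{NR}, and to the work of Gromov and D'Ambra on induced structures \cite{Gromov,DA}. Tao \cite{Tao} used Nash's theorem in a similar spirit for the dynamics of potential wells.

\subsection{Contribution}

We solve the inverse problem for both models of \cite{CGM}, for analytic data on a compact shape manifold.
\begin{itemize}
\item In a Stokes flow there is no restriction on $(\g,\cL)$, even when the volume of the body is prescribed.
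\item In a potential flow there is exactly one restriction: the total kinetic energy must exceed that of the center of mass.
\end{itemize}
The construction also works on relatively compact parts of a noncompact shape manifold. The optimization problems of \cite{CGM} are posed on compact sets of shapes, so every behavior of their solutions that is possible in the abstract occurs for an actual Stokes swimmer.

The body is assembled from three kinds of pieces, placed far apart and joined by thin necks.
\begin{itemize}
\item \emph{Anchors} of variable drag or added mass produce the form $\cL$. This way of swimming goes back to \cite{Saffman} and \cite{AKO}.
\item In a Stokes flow, \emph{tanks} carry the volume at almost no cost. They exchange their contents as the bladders of \cite{AKO} do. They are wide thin discs, which turn out to unfold and retract almost for free.
\item A \emph{core} spends the remaining cost without producing any thrust. This is where Nash's theorem enters.
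\end{itemize}
An implicit function theorem then removes the errors due to hydrodynamic interactions. The resulting bodies are far from round, and we give no bound on their geometry. As in \cite{CGM}, dissipation inside the body is not counted.

\subsection{Outline and Main Achievements}

Section~\ref{sec:statement} states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:model} shows that a family of noninteracting bodies can be imitated by a single one. The pieces are built in Section~\ref{sec:construction}, where the theorem is proved. Section~\ref{sec:examples} treats general rigid motions of a spherical Stokes swimmer (Theorem~\ref{thm:sphere}) and draws the consequences for optimal strokes. Appendix~\ref{app} contains the implicit function theorem.

\section{The inverse problem}\label{sec:statement}

\subsection{Framework and Notation}

An \emph{abstract swimmer} is a triple $(\cS,\g,\cL)$ made of an analytic manifold without boundary of dimension $N\geqslant1$, an analytic Riemannian metric and an analytic 1-form. The swimmers of \cite{CGM} also carry a reference shape and a linear constraint on $\dot\s$. These only select the admissible paths, and can be imposed afterwards.

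Let $B$ be the closed unit ball of $\R^3$ and $\Sigma$ its boundary. The \emph{axis} is the line $\R\e_1$, and $\rho$ is the distance to it. The reflection $R_i$ changes the sign of $x_i$. A map or a vector field is \emph{symmetric} if it commutes with $R_2$ and $R_3$.

\begin{definition}
A \emph{body} parameterized by a manifold $P$ is a smooth family of symmetric embeddings $\chi_p:B\to\R^3$, $p\in P$. We write $K_p=\chi_p(B)$. The body is \emph{analytic} if $p\mapsto\chi_p\in C^k(B)$ is analytic for every $k$. It is \emph{incompressible of volume $V$} if $\det\nabla\chi_p\equiv V/|B|$.
\end{definition}

Let $K$ be a finite disjoint union of smoothly embedded closed balls, and $\bv$ a smooth field on $\partial K$. We define $\cE_K(\bv)$ as the minimum of $\int_{\R^3\setminus K}e(\bu)\,\dd x$ over the divergence free fields $\bu$, in one of two models.
\begin{itemize}
\item[(S)] \emph{Stokes flow.} Here $e(\bu)=\frac\mu2|\nabla\bu+\nabla\bu^T|^2$, and $\bu=\bv$ on $\partial K$. The \emph{energy norm} $\|\nabla\bu\|_{L^2}+\|\bu\|_{L^6}$ is finite.
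\item[(P)] \emph{Potential flow.} Here $e(\bu)=\varrho_f|\bu|^2$, and $\bu\cdot\mathbf n=\bv\cdot\mathbf n$ on $\partial K$. The energy norm is $\|\bu\|_{L^2}$.
\end{itemize}
The constants $\mu,\varrho_f>0$ are fixed. By the principles of Helmholtz and Kelvin, the minimizer is the Stokes flow or the potential flow.

In model (P), all bodies are incompressible, with density $\varrho>0$. In model (S) inertia is neglected, and we set $\varrho=0$. The \emph{energy} of a body translating at velocity $\dot r\e_1$ is the quadratic form
\begin{equation}\label{eq:E}
E_p(\dot r,\dot p)=\cE_{K_p}(\bv)+\varrho\int_{K_p}|\bv|^2\,\dd x,\qquad \bv=\dot r\e_1+(\partial_p\chi_p\,\dot p)\circ\chi_p^{-1}.
\end{equation}
It is the dissipated power in (S), and twice the kinetic energy in (P). Completing the square defines a function $M>0$, a 1-form $A$ and a nonnegative quadratic form $G$ on $P$:
\begin{equation}\label{eq:square}
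E_p(\dot r,\dot p)=M(p)\,\big(\dot r-A_p(\dot p)\big)^2+G_p(\dot p).
\end{equation}
The equation of motion is $\partial E/\partial\dot r=0$, which expresses zero force in (S) and zero impulse in (P). It reads $\dot r=A(\dot p)$, and the cost is then $G(\dot p)$. By symmetry, the body neither rotates nor leaves the axis. Up to a constant factor in the cost, $G$ and $A$ are the metric and the 1-form of \cite[Section 3]{CGM}.

Let $c(p)\e_1$ be the mean of $\chi_p$, taken over $\Sigma$ in (S) and over $B$ in (P). The body is \emph{centered} if $c\equiv0$. It then satisfies the self-propulsion constraint of \cite{CGM} along every path. Replacing $\chi_p$ by $\chi_p-c(p)\e_1$ centers the body, keeps $G$, and changes $A$ into $A+\dd c$.

Dilating a body by a factor $\lambda$ changes its energy into
\begin{equation}\label{eq:scaling}
\lambda^\alpha E_p(\dot r,\lambda\dot p),\qquad\text{with $\alpha=1$ in (S) and $\alpha=3$ in (P).}
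\end{equation}

\subsection{Statement of the main result}

\begin{problem}[Realization]
Given an abstract swimmer and an open set $\cS'\subset\cS$, find an analytic, centered, incompressible body parameterized by $\cS'$ such that $G=\g$ and $A=\cL$.
\end{problem}

Such a body is said to \emph{realize} the swimmer on $\cS'$.

\begin{theorem}\label{thm:main}
Let $(\cS,\g,\cL)$ be an abstract swimmer, let $\cS'\subset\cS$ be open and relatively compact, and let $V,m>0$.
\begin{enumerate}
\item In a Stokes flow, the swimmer is realized on $\cS'$ by a body of volume $V$.
\item In a potential flow, it is realized on $\cS'$ by a body of volume $V$ and mass $m$, provided that $m|\cL|_\g^2<1$ on the closure of $\cS'$.
\item If it is realized on $\cS'$ in a potential flow by a body of mass $m$, then $m|\cL|_\g^2<1$ on $\cS'$.
\end{enumerate}
In particular, if $\cS'=\cS$ is compact, the inequality is necessary and sufficient in a potential flow.
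\end{theorem}

\begin{proof}[Proof of the third point]
Let $\dot\s\neq0$, and let $\bv_d$ be the corresponding velocity of deformation. It is not zero, since $E(0,\dot\s)\geqslant\g(\dot\s)>0$. It has zero mean, since the body is centered. Hence
\[
\g(\dot\s)=E(\cL\dot\s,\dot\s)\geqslant m(\cL\dot\s)^2+\varrho\int_{K_\s}|\bv_d|^2\,\dd x>m(\cL\dot\s)^2.\qedhere
\]
\end{proof}

The first two points are proved in Subsection~\ref{sec:proof}. We shall use the following form of Nash's theorem; see \cite{Nash} and \cite[3.1.7]{Gromov}. A map is \emph{free} if its first and second partial derivatives are linearly independent at every point.

\begin{theorem}[Nash, Gromov]\label{thm:nash}
For every $N$ there is an integer $k$ such that every smooth (resp.\ analytic) Riemannian manifold of dimension $N$ has a smooth (resp.\ analytic) free isometric embedding into $\R^k$.
\end{theorem}

\section{Modeling}\label{sec:model}

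\subsection{Regularity results}

Let $\cV(K)$ be the space of divergence free fields on $\R^3$ that have finite energy norm and vanish on $K$. We use the following standard facts \cite[Chapters III--V]{Galdi}.
\begin{itemize}
\item[(F1)] On $\cV(K)$, the integral of $e$ is equivalent to the squared energy norm, with constants independent of $K$. The smooth fields of $\cV(K)$ with compact support in $\R^3\setminus K$ are dense.
\item[(F2)] Smooth data on $\partial K$ extend, linearly and continuously, to smooth fields on $\R^3$ that are divergence free outside $K$ and equal to $\phi\,x/|x|^3$ outside a large ball. Here $4\pi\phi$ is the total flux. Data with zero flux through each component extend likewise to compactly supported fields that are divergence free on $\R^3$. So do smooth divergence free fields on $K$.
\end{itemize}
For a family of diffeomorphisms $\Theta_p$ of $\R^3$, the Piola transform
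\[
\Pi_p\bw=\big(\nabla\Theta_p\,\bw/\det\nabla\Theta_p\big)\circ\Theta_p^{-1}
\]
preserves divergence free fields and fluxes.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item The energy of a body is smooth in $p$, and analytic if the body is analytic. It depends continuously on $\chi$ for the $C^\infty_{\rm loc}$ topologies.
\item Let $\Theta_p$ be the identity outside a bounded set $U$, and let $\bz_p$ be divergence free outside $K$. The derivatives of $p\mapsto\cE_{\Theta_p(K)}(\Pi_p\bz_p)$ are bounded in terms of the measure of $U$, the derivatives of $\Theta_p^{\pm1}$ in $(p,x)$, and the energy norms of $\bz_p$ and of its derivatives in $p$. The bounds do not otherwise depend on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Pi_p$ maps $\cV(K)$ onto $\cV(\Theta_p(K))$,
\[
\cE_{\Theta_p(K)}(\Pi_p\bz_p)=\min_{\bw\in\cV(K)}a_p(\bz_p+\bw),\qquad a_p(\bu)=\int_{\R^3\setminus\Theta_p(K)}e(\Pi_p\bu)\,\dd x.
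\]
After a change of variables, $a_p$ is the integral over $\R^3\setminus K$ of a quadratic form in $(\bu,\nabla\bu)$, or in $\bu$ alone in (P). Its coefficients are polynomials in $\nabla\Theta_p$, $\nabla^2\Theta_p$ and $1/\det\nabla\Theta_p$, and it equals $e(\bu)$ outside $U$. H\"older's inequality on $U$ bounds $a_p$ and its derivatives in $p$ for the energy norm. It also bounds $\Pi_p^{-1}$, so $a_p$ is uniformly coercive on $\cV(K)$ by (F1). The minimum equals
\begin{equation}\label{eq:schur}
a_p(\bz_p)-\langle l_p,a_p^{-1}l_p\rangle,\qquad l_p=a_p(\bz_p,\cdot)\in\cV(K)'.
\end{equation}
Differentiating this formula gives the second point.

For the first point, work near a parameter $p_0$ and take $K=K_{p_0}$. Obtain $\Theta_p-\mathrm{Id}$ from $\chi_p\circ\chi_{p_0}^{-1}-\mathrm{Id}$ by a fixed linear extension operator with compact support, and obtain $\bz_p$ from $\Pi_p^{-1}\bv$ by (F2). For large $k$, \eqref{eq:schur} is then an analytic function of $(\chi_p,\bv\circ\chi_p)\in C^k\times C^k$. This gives all the claims.
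\end{proof}

For a sequence of energies with uniform bounds in the second point, pointwise convergence therefore implies convergence in $C^\infty_{\rm loc}$.

The next lemma expresses that curves have zero capacity. Logarithmic cut-offs play a similar role in the vanishing of geodesic distances on diffeomorphism groups \cite{BBHM}.

\begin{lemma}\label{lem:cutoff}
Let $\mathcal C$ be the axis or a circle centered on it in a perpendicular plane. There are smooth functions $\xi_\eps$ of the distance $d$ to $\mathcal C$, equal to $1$ near $\mathcal C$ and to $0$ for $d\geqslant\eps$, with the following property. For every smooth field $\ba$ vanishing on $\mathcal C$, we have $\xi_\eps\ba\to0$ in $H^2_{\rm loc}$ as $\eps\to0$.

Consequently, the smooth fields of $\cV(K)$ whose support is compact and avoids both $K$ and the axis are dense in $\cV(K)$.
\end{lemma}

\begin{proof}
Take $\xi_\eps=\xi(\log d/\log\eps)$, with $\xi=0$ on $(-\infty,1]$ and $\xi=1$ on $[2,\infty)$. On bounded sets $|\ba|\leqslant Cd$. So the derivatives of $\xi_\eps\ba$ of order at most two are bounded by
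\[
C\,\mathbf 1_{d\leqslant\eps}+\frac{C}{d\,|\log\eps|}\,\mathbf 1_{\eps^2\leqslant d\leqslant\eps}.
\]
The square of this function has local integral $O(1/|\log\eps|)$.

Let $\bw\in\cV(K)$ be smooth, with compact support away from $K$. Apply the Poincar\'e homotopy formula to the retraction $(x_1,tx_2,tx_3)$ onto the axis. It gives $\bw=\curl\ba$, where $\ba$ vanishes on the axis. Moreover, $\ba(x)=0$ whenever $\bw$ vanishes on the segment from $x$ to its projection on the axis. For small $\eps$, the field $\bw-\curl(\xi_\eps\ba)$ thus has the required support, and it tends to $\bw$. We conclude by (F1).
\end{proof}

\subsection{Chains of bodies}

\begin{definition}
Let $P$ be a convex open subset of a finite dimensional affine space. A \emph{chain of volume $V$} is a finite family of bodies $\chi^0,\chi^1,\dots$ parameterized by $P$, possibly overlapping, whose images are solids of revolution about the axis and whose volumes add up to $V$ for every $p$. Its energy is the sum $E^\infty=\sum_jE^j$, which defines $G^\infty$ and $A^\infty$ through \eqref{eq:square}. Its \emph{center} $c^\infty$ is the abscissa of its center of mass in (P), and the abscissa of the rear tip of $\chi^0_p(B)$ on the axis in (S).
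\end{definition}

\begin{proposition}\label{prop:glue}
Consider a chain of volume $V$ and a relatively compact convex open set $P'\subset P$. There are analytic, centered, incompressible bodies of volume $V$, parameterized by $P'$, whose pairs $(G,A)$ converge to $(G^\infty,A^\infty+\dd c^\infty)$ in $C^\infty_{\rm loc}(P')$.
\end{proposition}

\begin{proof}
We may shrink $P$ to a relatively compact convex neighborhood of $\overline{P'}$. Each of the following steps changes $E$ and the differential of the center by an arbitrarily small amount in $C^\infty_{\rm loc}$. In (S), the center means the abscissa of the rear tip until the last step.

\emph{Step 1: spreading.} Translate the $j$-th body by $jD\e_1$. For large $D$ the bodies are disjoint. Let $E^D$ be the energy \eqref{eq:E} of their union. We claim that $E^D\to E^\infty$.

Near a parameter $p_0$, take for each untranslated body the objects $\Theta^j_p$ and $\bz^j_p$ from the proof of Lemma~\ref{lem:reg}. Outside a fixed ball, $\Theta^j_p=\mathrm{Id}$ and $\bz^j_p=\phi_j\,x/|x|^3$. By cutting off local vector potentials, modify $x/|x|^3$ in small balls around the points $(i-j)\e_1$, $i\ne j$, into a divergence free field $\mathbf T_j$ that vanishes near these points. Replace the tail of $\bz_p^j$ by $\phi_jD^{-2}\mathbf T_j(x/D)$. The change has energy norm $O(D^{-1/2})$, and the new field vanishes near the other bodies, on balls of radius proportional to $D$.

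Translate and add these fields to get $\bz^D_p$, and translate and compose the $\Theta^j_p$. The second point of Lemma~\ref{lem:reg} applies uniformly in $D$, so it suffices to prove convergence at $p_0$. Write $K^j=\chi^j_{p_0}(B)$.

For the upper bound, add to $\bz^D$ the translates of compactly supported fields of $\cV(K^j)$ that are almost optimal for each body. The cross terms tend to zero, so $\limsup E^D\leqslant E^\infty$.

For the lower bound, let $\bz^D+\bw^D$ be the minimizer. The fields $\bw^D$ are bounded in energy norm. Along a subsequence, their translates by $-jD\e_1$ converge weakly to some $\bw^j\in\cV(K^j)$. By lower semicontinuity on a ball $B_R$ around each body, the lower limit of the fluid energy is at least $\sum_j\int_{B_R\setminus K^j}e(\bz^j+\bw^j)$. Letting $R\to\infty$ proves the claim.

\emph{Step 2: joining.} Fix $D$ and $p_*\in P'$, and let $K_p$ be the union of the bodies. Its velocity of deformation has zero total flux. It therefore extends from $\partial K_p$ to a compactly supported symmetric field, divergence free outside $K_p$, linear in $\dot p$ and smooth in $p$. Indeed, (F2) and the Piola transform give such a field locally in $p$; one then uses a partition of unity in $p$ and averages over the reflections. In (P), we take this field equal to the velocity of deformation on all of $K_p$.

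Integrating it along the segment from $p_*$ to $p$ gives symmetric diffeomorphisms $\Theta_p$ of $\R^3$. They reproduce the given deformation on $\partial K_{p_*}$, and on $K_{p_*}$ in (P). They preserve volume outside $K_{p_*}$ and, being symmetric, they preserve the axis.

Join consecutive components of $K_{p_*}$ by necks lying in $\{\rho<\eps\}$, so as to obtain a smooth solid of revolution $K^\eps\supset K_{p_*}$ diffeomorphic to $B$. Choose a symmetric diffeomorphism $\chi_*:B\to K^\eps$ with constant positive Jacobian that sends $-\e_1$ to the rear tip. One is obtained by rotating a Riemann map of the meridian section and applying Moser's flow method \cite{DM}. The body $\Theta_p\circ\chi_*$ has constant volume $|K^\eps|$, which tends to $V$. We claim that its energy tends to $E^D$ as $\eps\to0$.

Let $\bu_1$ be a compactly supported divergence free field equal to $\e_1$ on a large ball, and set $\bu=(\partial_p\Theta_p\,\dot p)\circ\Theta_p^{-1}+\dot r\bu_1$. This field is admissible for every $\eps$, so Lemma~\ref{lem:reg} applies uniformly. With $K_p^\eps=\Theta_p(K^\eps)$, we have
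\[
\cE_{K^\eps_p}(\bu)=\min_{\bw\in\cV(K_p^\eps)}\int_{\R^3\setminus K_p}e(\bu+\bw)\,\dd x-\int_{K_p^\eps\setminus K_p}e(\bu)\,\dd x.
\]
The last integral tends to zero, and the minimum tends to $\cE_{K_p}(\bu)$ by Lemma~\ref{lem:cutoff}. In (P), the contributions of the necks to the kinetic energy and to the center of mass also tend to zero, with all their derivatives. This proves the claim.

\emph{Step 3: incompressibility and analyticity.} Fix $\eps$. The body is now connected and has constant volume. In (S), we repeat the construction of $\Theta_p$ for this body, with an extension that is divergence free on $\R^3$. This changes neither the motion of the boundary nor the energy. In both models, $\Theta_p$ is then obtained by integrating a field $\curl(\ba(p,x)\dot p)$ along segments.

Approximate $\ba$ in $C^\infty_{\rm loc}$ by polynomials in $(p,x)$, average the curls over the reflections, and integrate again. The resulting maps preserve volume and are analytic in $(p,x)$ near $\overline{P'}\times K^\eps$. Composed with $\chi_*$, they give analytic incompressible bodies, whose energies converge by Lemma~\ref{lem:reg}. A dilation of ratio $(V/|K^\eps|)^{1/3}$ makes the volume equal to $V$. By \eqref{eq:scaling}, its effect is small if $\eps$ is small.

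\emph{Step 4: centering.} In (S), precompose $\chi_p$ with the flow at a large time of Hill's vortex
\[
(1-x_1^2-2\rho^2,\ x_1x_2,\ x_1x_3).
\]
This symmetric field is divergence free and tangent to $\Sigma$, and it drives every point of $\Sigma\setminus\{\e_1\}$ to $-\e_1$. The energy is unchanged. By dominated convergence, the mean of $\chi_p$ over $\Sigma$ tends to the rear tip $\chi_p(-\e_1)$, with all derivatives in $p$. In both models $\dd c$ is now close to $\dd c^\infty$, and it remains to subtract $c(p)\e_1$.
\end{proof}

\section{Construction of the swimmer}\label{sec:construction}

\subsection{Three kinds of pieces}\label{sec:pieces}

A \emph{piece} is a body that also commutes with $R_1$ and whose images are solids of revolution. The reflection $R_1$ cancels the cross term in its energy. A piece translated to a variable abscissa $q$ therefore has energy
\[
M(\dot r+\dot q)^2+\mathsf C,
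\]
where $\mathsf C$ is a quadratic form in its own rates of deformation.

\subsubsection*{The core}
Let $K^0$ be a fixed spheroid centered at the origin, and let $M_0$ be its coefficient $M$. In (S) we take a ball, and $M_0$ tends to zero with its radius. In (P) we take a prolate spheroid. Then $M_0$ is its mass plus its axial added mass, and the ratio of the added mass to the volume tends to zero as the spheroid becomes slender \cite[\S\S114--115]{Lamb}.

For any $k$, choose divergence free fields $\bW_1,\dots,\bW_k$ on $K^0$ that have disjoint supports, commute with the three reflections, and are tangent to $\partial K^0$ and not identically zero on it. On a ball, one symmetrizes $x\times\nabla\psi$ for small bump functions $\psi$; a linear map transports these fields to $K^0$. The deformation $\exp(\sum b_l\bW_l)$ has Eulerian velocity $\sum\dot b_l\bW_l$ and leaves $K^0$ invariant. Hence $\mathsf C$ is constant and positive definite. After a linear change of the variable $b\in\R^k$, the energy of the core is
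\[
M_0\dot r^2+|\dot b|^2.
\]

\subsubsection*{The anchors}
An anchor is the incompressible piece $\chi_\tau=\operatorname{diag}(\tau^{-2},\tau,\tau)$, $\tau>1$. With $\cos\vartheta=\tau^{-3}$, the classical formulas for ellipsoids \cite[\S\S114, 339]{Lamb} give its coefficient $M$ as
\begin{align*}
\mathsf M(\tau)&=\frac{8\pi\mu\,\tau\sin^3\vartheta}{\sin\vartheta\cos\vartheta-\vartheta\cos2\vartheta}&&\text{in (S)},\\
\mathsf M(\tau)&=\frac{4\pi}3\Big(\varrho+\varrho_f\,\tau^3\,\frac{\sin\vartheta-\vartheta\cos\vartheta}{\vartheta-\sin\vartheta\cos\vartheta}\Big)&&\text{in (P)}.
\end{align*}
In both cases $\tau^{-\alpha}\mathsf M$ is a function of $\tau^{-3}$ that is analytic and positive at $0$. So $\mathsf M$ is a diffeomorphism from some interval $(\tau_*,\infty)$ onto some interval $(\mathsf M_*,\infty)$.

A \emph{group of anchors of weight $\eta$} consists of $n$ anchors dilated by $\lambda\leqslant1$, with $n\lambda^\alpha=\eta$, that share their parameters $(\tau,q)$. By \eqref{eq:scaling}, the sum of their energies is
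\begin{equation}\label{eq:group}
\eta\,\mathsf M(\tau)(\dot r+\dot q)^2+\eta\lambda^2\,\mathsf C(\tau)\dot\tau^2.
\end{equation}
Their total volume is at most $\eta|B|$. When $n\to\infty$ with $\eta$ fixed, the second term of \eqref{eq:group} tends to zero and the first is unchanged.

\subsubsection*{The tanks}
Tanks are used only in (S). The parameter $\sigma$ unfolds a tank and the parameter $w$ fills it.

\begin{lemma}\label{lem:tank}
In model (S), there are constants $C_0,R_0$, depending only on $\mu$ and $V$, with the following property. For all $R\geqslant R_0$ and $\delta>0$, there is a piece parameterized by $(\sigma,w)$ in an open rectangle containing $[0,1]\times[0,V]$ such that:
\begin{enumerate}
\item its volume is $v+w$, for a constant $v\leqslant\delta$;
\item $M(0,0)\leqslant\delta$, and $M\leqslant C_0R$ on $[0,1]\times\{0\}$ and on $\{1\}\times[0,V]$;
\item $\mathsf C(\partial_\sigma)\leqslant\delta$ on $[0,1]\times\{0\}$, and $\mathsf C(\partial_w)\leqslant C_0R^{-3}$ on $\{1\}\times[0,V]$.
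\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Spreading a thin spheroid.} For $0<\eps\leqslant1$, let $O_\eps=\{x_1^2/\eps^2+\rho^2\leqslant1\}$. Set $\mathbf t=(0,x_3,-x_2)$ and
\[
\bu_0=\curl(x_1\mathbf t)=(-2x_1,x_2,x_3).
\]
Let $\gamma(\eps)$ be the infimum of $\cE_{O_\eps}(\bv)$ over the smooth fields $\bv$ that commute with the three reflections and have the same normal component as $\bu_0$. Cutting off $x_1\mathbf t$ outside $B$ shows that $\gamma$ is bounded. We claim that $\gamma(\eps)\to0$ as $\eps\to0$.

The field $x_1\mathbf t$ vanishes on the circle $\{x_1=0,\rho=1\}$. Lemma~\ref{lem:cutoff} gives a cut-off $\xi$ around this circle such that $\curl(\xi x_1\mathbf t)$ has arbitrarily small energy. Fix $\xi$. Choose a smooth function $\zeta$, axisymmetric and even in $x_1$, with compact support in $\{\rho<1\}$, and equal to $1$ near the compact set $\{x_1=0,\rho\leqslant1\}\cap\operatorname{supp}(1-\xi)$. The field
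\[
\ba_\eps=\Big(\xi x_1+\eps\,\sgn(x_1)(1-\xi)\,\zeta\sqrt{1-\rho^2}\Big)\mathbf t
\]
is smooth on the closed exterior of $O_\eps$. For small $\eps$ it equals $x_1\mathbf t$ on $\partial O_\eps$, so its curl has the required normal component. The curl of its second term has energy $O(\eps^2)$ outside $O_\eps$. This proves the claim. Fix a smooth bounded function $\bar\gamma>\gamma$ on $(0,1]$ that tends to $0$ at $0$.

\emph{Unfolding.} Let $a_0$ be small. For $a_0\leqslant a\leqslant R$, the spheroids $aO_{(a_0/a)^3}$ have constant volume $v=a_0^3|B|$. When $a$ increases at unit rate, their normal velocity is that of $\bu_0/a$. By scaling, for each $a$ there is a boundary field with this normal component and with energy less than $a\bar\gamma(a_0^3/a^3)$.

These fields can be chosen smooth in $a$. Indeed, transporting the tangential correction by the linear maps between the spheroids preserves the strict inequality for nearby values of $a$. By convexity of the energy, so does a partition of unity in $a$. Extend the fields inside, respecting the reflections, and integrate them in $a$. We get a piece whose images are the spheroids, with $\mathsf C(\partial_a)\leqslant a\bar\gamma(a_0^3/a^3)$. By dominated convergence,
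\[
\ell=\int_{a_0}^R\sqrt{a\bar\gamma(a_0^3/a^3)}\,\dd a\longrightarrow0\qquad\text{as }a_0\to0.
\]
Let $\sigma\ell$ be the same integral taken from $a_0$ to $a$. Then $\mathsf C(\partial_\sigma)\leqslant\ell^2$. Also $M=6\pi\mu a_0$ at $\sigma=0$. The three bounds by $\delta$ therefore hold for small $a_0$. The family extends smoothly a little beyond $0\leqslant\sigma\leqslant1$.

\emph{Filling.} Fix a smooth radial function $\psi\geqslant0$ on $\R^2$, supported in $\{\rho<1/2\}$, with integral $1/2$. Let $H_a(\rho)$ be the half thickness of the spheroid. Compose the previous deformation with
\[
x_1\mapsto x_1\big(1+w\,a^{-2}\psi(\rho/a)/H_a(\rho)\big).
\]
This is an embedding for $w\geqslant0$ and for small negative $w$, and it adds the volume $w$. If $R_0$ is large and $a_0$ is small, the piece stays in the ball of radius $R$ on the two segments of the second point. Extending by $\e_1$ the flow around this ball gives $M\leqslant6\pi\mu R$.

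Let $h$ be a smooth positive function with $h(t)=1$ for $t\leqslant1$ and $h(t)=t$ for $t\geqslant2$. For $x_1>0$, writing $h=h(x_1)$, set
\[
\mathbf U=h^{-2}\psi(\rho/h)\,\big(1,\ x_2h'/h,\ x_3h'/h\big),
\]
and extend $\mathbf U$ by the reflection $R_1$. It is divergence free and of finite energy on each half space, and it jumps only across the disc $\{x_1=0,\rho<1/2\}$. At $\sigma=1$, the field $R^{-2}\mathbf U(x/R)$ is admissible for the deformation $\partial_w$, since its jump lies inside the piece. Its energy is at most $C_0R^{-3}$.
\end{proof}

\subsection{Carrying the volume and balancing the forces}

In this subsection $\cS$ is compact, and $\g$ and $\cL$ are only assumed smooth. When the swimmer moves at velocity $\cL$, a piece at abscissa $q(\s)$ moves through the fluid at velocity $\cL+\dd q$. This velocity can be made small near any given point of $\cS$.

\begin{lemma}\label{lem:store}
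In model (S), let $\eps>0$. There are finitely many tanks, whose volumes at $w=0$ add up to less than $V/2$, and smooth functions $\sigma_i,\theta_i:\cS\to[0,1]$ and $\bar q_i:\cS\to\R$, with $\sum\theta_i=1$, such that for every $W\in[0,V]$,
\[
\sum_i\Big(M(\sigma_i,W\theta_i)\,(\cL+\dd\bar q_i)^2+(\sigma_i,W\theta_i)^*\mathsf C\Big)\leqslant\eps\g.
\]
\end{lemma}

\begin{proof}
For small $h$, take a maximal $h$-separated set $\{\s_i\}$. The balls $B(\s_i,4h)$ have multiplicity bounded independently of $h$. Choose a partition of unity $\theta_i$ supported in the balls $B(\s_i,2h)$, with $|\dd\theta_i|\leqslant C/h$. Choose $\sigma_i$ equal to $1$ on $B(\s_i,3h)$ and supported in $B(\s_i,4h)$. Choose $\bar q_i$ linear in normal coordinates on $B(\s_i,4h)$, with $\dd\bar q_i=-\cL$ at $\s_i$. Then $|\cL+\dd\bar q_i|\leqslant Ch$ on this ball.

Near every point, either $\sigma_i\equiv1$ or $\theta_i\equiv0$, and both functions vanish outside $B(\s_i,4h)$. By Lemma~\ref{lem:tank}, the sum is at most
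\[
\big(CRh^2+CR^{-3}h^{-2}+C_h\delta\big)\,\g,
\]
where $C$ is independent of $h,R,\delta$, and $C_h$ is independent of $R,\delta$. Take $R=1/h$ with $h$ small, and then $\delta$ small.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $\varphi$ be a smooth 1-form and $\eps>0$. There are $\nu>0$ and smooth functions $q_1,\dots,q_J$, with zero sum, such that the forms $\omega_j=\cL+\dd q_j$ span $T^*\cS$ at every point and the following holds. For every smooth $\varphi'$ with $|\varphi'-\varphi|\leqslant\nu$, there are smooth functions $M_j\geqslant\nu$, depending pointwise and affinely on $\varphi'$, such that
\[
\varphi'+\sum_jM_j\omega_j=0,\qquad\sum_jM_j\omega_j^2\leqslant\eps\g,\qquad\sum_jM_j\geqslant1.
\]
\end{lemma}

\begin{proof}
Let $C=1+\sup|\varphi|$, and take $\Lambda\geqslant1$ with $C^2/\Lambda\leqslant\eps/2$. At a given point, choose $N+1$ functions $q$ such that the covectors $\cL+\dd q$ have norm less than $C/\Lambda$ and are the vertices of a simplex containing $-\varphi/\Lambda$ in its interior. These properties persist on a neighborhood. Cover $\cS$ by finitely many such neighborhoods, with a subordinate partition of unity $(\vartheta_a)$. List all the chosen functions, and add a last one, $q_J$, to make the sum zero.

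For small $\nu$, the covector $-(\varphi'+\nu\sum_j\omega_j)/\Lambda$ lies inside the $a$-th simplex on the support of $\vartheta_a$. Let $t_j$ be its barycentric coordinates there. Set $M_j=\nu+\Lambda\vartheta_at_j$ if $q_j$ belongs to the $a$-th family, and $M_J=\nu$. The first and third relations hold by construction. Finally,
\[
\sum_jM_j|\omega_j|^2\leqslant C^2/\Lambda+\nu\sum_j|\omega_j|^2,
\]
which is at most $\eps$ for small $\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We treat both models together, with $\varrho=m/V$ and the convention $m=0$ in (S).

\emph{Reduction to a compact manifold.} If $\cS$ is not compact, take an analytic function $f$, positive on $\overline{\cS'}$, such that $0$ is a regular value and $\{f\geqslant0\}$ is compact. The compact analytic manifold $\{(\s,t):t^2=f(\s)\}$ contains a copy of $\{f>0\}$ as an open subset. Extend $\g$ and $\cL$ smoothly to it from a neighborhood of $\overline{\cS'}$. In all cases, we can cut off $\cL$ outside a small neighborhood of $\overline{\cS'}$. We may thus assume that $\cS$ is compact, that $\g$ and $\cL$ are smooth on $\cS$ and analytic on $\cS'$, and that for some $\eps>0$,
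\begin{equation}\label{eq:margin}
m|\cL|_\g^2+4\eps<1\quad\text{on }\cS.
\end{equation}

\emph{The core and the tanks.} We first choose a core, of volume $V_1$, such that
\begin{equation}\label{eq:core}
M_0\cL^2\leqslant m\cL^2+\eps\g.
\end{equation}
In (P), it is a slender spheroid with $V_1=V$, and there are no tanks. In (S), it is a small ball with $V_1<V/2$. We then take the tanks of Lemma~\ref{lem:store}, and fix $W\in(0,V)$ so that their total volume is $V-V_1$ when $\sum w_i=W$. Write $\bar M_i$ and $\bar{\mathsf C}_i$ for the coefficients of the $i$-th tank. Set
\[
\varphi=M_0\cL+\sum_i\bar M_i(\sigma_i,W\theta_i)\,(\cL+\dd\bar q_i).
\]

\emph{The anchors.} Apply Lemma~\ref{lem:balance} to $\varphi$. Add $J$ groups of $n$ anchors, each group of weight $\eta$, and shrink the core by a dilation so that the total volume remains $V$. This decreases $M_0$, so \eqref{eq:core} still holds, and it changes $\varphi$ into a form $\varphi'$. The volume removed is at most $J\eta|B|$. We can therefore fix $\eta$ so small that, for all large $n$,
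\begin{equation}\label{eq:eta}
|\varphi'-\varphi|\leqslant\nu,\qquad\eta\,\mathsf M_*<\nu,\qquad\frac{J\eta|B|}V<\frac1{1+M_0}.
\end{equation}
Define $\tau_j:\cS\to(\tau_*,\infty)$ by $\eta\,\mathsf M(\tau_j)=M_j$. These functions depend on $n$ only through the number $M_0$, so they are bounded in $C^1$ and stay away from $\tau_*$, uniformly in $n$. Fix $n$ so large that
\begin{equation}\label{eq:n}
\eta\lambda^2\sum_j\mathsf C(\tau_j)\,\dd\tau_j^2\leqslant\eps\g.
\end{equation}

\emph{An exact solution for the chain.} Regard $b$, $(\tau_j,q_j)$ and $(\sigma_i,w_i,\bar q_i)$ as independent variables, subject only to $\sum w_i=W$ in (S). They range over a convex open subset $P$ of an affine space. The pieces form a chain of volume $V$, with the core as $\chi^0$, and
\begin{align*}
E^\infty=M_0\dot r^2+|\dot b|^2&+\sum_i\big(\bar M_i(\dot r+\dot{\bar q}_i)^2+\bar{\mathsf C}_i\big)\\
&+\eta\sum_j\big(\mathsf M(\tau_j)(\dot r+\dot q_j)^2+\lambda^2\mathsf C(\tau_j)\dot\tau_j^2\big).
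\end{align*}
With $M^\infty=M_0+\sum\bar M_i+\eta\sum\mathsf M(\tau_j)$, we get
\[
A^\infty=-\frac1{M^\infty}\Big(\sum_i\bar M_i\,\dd\bar q_i+\eta\sum_j\mathsf M(\tau_j)\,\dd q_j\Big).
\]
The center $c^\infty$ is constant in (S), and equals $(\eta|B|/V)\sum q_j$ in (P). Set $A=A^\infty+\dd c^\infty$.

The functions chosen above, with $w_i=W\theta_i$, define all the components of a map $F:\cS\to P$ except $b$. The identity $\varphi'+\sum M_j\omega_j=0$ says exactly that $F^*A^\infty=\cL$. Since the functions $q_j$ have zero sum, we also have $F^*A=\cL$. It follows that
\[
F^*G^\infty=E^\infty(\cL,\dd F)=|\dd b|^2+\g_0,
\]
where $\g_0$ does not depend on $b$. By \eqref{eq:core}, \eqref{eq:n} and Lemmas~\ref{lem:store} and~\ref{lem:balance}, $\g_0\leqslant m\cL^2+4\eps\g$. By \eqref{eq:margin}, $\g-\g_0$ is a Riemannian metric. Take for $b$ a free isometric embedding of this metric, given by Theorem~\ref{thm:nash}. Then
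\[
F^*G^\infty=\g,\qquad F^*A=\cL.
\]

\emph{Regularity of the solution.} We check that $F$ is regular in the sense of Appendix~\ref{app}, that is, that the linear map $v\mapsto(X,H,f,\beta)$ of \eqref{eq:variation} is onto at each point.
\begin{itemize}
\item For $v$ in the direction of $b$, we have $f=0$, $\beta=0$, $X=\langle v,\dd b\rangle$ and $H=-2\langle v,\nabla\dd b\rangle$. Since $b$ is free, $(X,H)$ is arbitrary.
\item For $v=\partial_{\tau_j}$, we have $f=0$ and $\beta=-\eta\,\mathsf M'(\tau_j)\,\omega_j/M^\infty$. These covectors span $T^*\cS$.
\item For $v=\sum_j\partial_{q_j}$, we have $f=-\sum M_j/M^\infty<0$ in (S). In (P), by \eqref{eq:eta} and $\sum M_j\geqslant1$,
\[
f=\frac{J\eta|B|}V-\frac{\sum M_j}{M_0+\sum M_j}<0.
\]
\end{itemize}

\emph{Conclusion.} Let $P'$ be a relatively compact convex open neighborhood of $F(\cS)$ in $P$. Proposition~\ref{prop:glue} gives an analytic, centered, incompressible body $\chi$ of volume $V$ over $P'$, whose pair $(\tilde G,\tilde A)$ is as close as we wish to $(G^\infty,A)$. This pair is analytic by Lemma~\ref{lem:reg}. Proposition~\ref{prop:stab} then gives a smooth map $\tilde F:\cS\to P'$, analytic on $\cS'$, with $\tilde F^*\tilde G=\g$ and $\tilde F^*\tilde A=\cL$. The body $\s\mapsto\chi_{\tilde F(\s)}$ realizes the swimmer on $\cS'$.\qed

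\begin{remark}
Distinct points of $\cS'$ can be made to give distinct deformations. Choose the fields $\bW_l$ so that their flows on $\partial K^0$ are not periodic. Since $b$ is an embedding, the positions relative to the rear tip of finitely many material points of $\partial K^0$, off the axis, then embed $\cS$ into a Euclidean space. The later steps perturb this map only slightly in $C^1$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{The spherical swimmer}

In a Stokes flow, the elaborate geometry above serves only to prescribe the volume. If the body may be small, a round sphere is enough, and all six components of its rigid motion can be prescribed.

\begin{theorem}\label{thm:sphere}
Let $(\cS,\g)$ be an analytic Riemannian manifold, $\cS'$ a relatively compact open subset, and $\cL$ an analytic 1-form with values in $\R^3\times\R^3$. Let $\mathcal U$ be a $C^\infty$ neighborhood of the identity in the diffeomorphisms of $\Sigma$. For every small enough $a>0$, there is an analytic family $\chi_\s\in\mathcal U$, $\s\in\cS'$, with the following property. In a Stokes flow, the free sphere of radius $a$ whose surface moves according to $a\chi_\s$ has linear and angular velocities $\cL\dot\s$ in its own frame, and dissipates the power $\g(\dot\s)$.
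\end{theorem}

\begin{proof}
Let $\bv=\dot\chi\circ\chi^{-1}$. The linear and angular velocities are \cite{SS}
\[
U=-\frac a{4\pi}\int_\Sigma\bv,\qquad\Omega=-\frac3{8\pi}\int_\Sigma x\times\bv.
\]
The power is $a^3Q(\bv)$, where $Q(\bv)=\cE_B(\bv+U/a+\Omega\times x)$ is a quadratic form, invariant under $O(3)$ and independent of $a$.

\emph{Elementary motors.} Let $\{i,j,l\}=\{1,2,3\}$. Use cylindrical coordinates $(z,\phi)$ about $\e_i$, in which the area element of $\Sigma$ is $\dd z\,\dd\phi$. Let $\psi\neq0$ be a smooth function supported in a small disc of the open positive octant.

With $f=\partial_z\psi$ and $h=\partial_zf$, the deformation $(z,\phi)\mapsto(z+pf+qh,\phi)$ satisfies
\[
\int_\Sigma\bv\cdot\e_i=\iint(\dot pf+\dot qh)(1+p\,\partial_zf+q\,\partial_zh)\,\dd z\,\dd\phi=(p\dot q-q\dot p)\iint h^2\,\dd z\,\dd\phi.
\]
Repeat it on four discs, using the group generated by $R_j$ and $R_l$. By symmetry $\Omega=0$, and $U$ is a nonzero constant times $a(p\dot q-q\dot p)\e_i$.

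With $f=\partial_\phi\psi$ and $h=\partial_\phi f$, the deformation $(z,\phi)\mapsto(z,\phi+pf+qh)$ likewise satisfies
\[
\int_\Sigma(x\times\bv)\cdot\e_i=(p\dot q-q\dot p)\iint(1-z^2)h^2\,\dd z\,\dd\phi.
\]
Repeat it on four discs, using the group generated by $R_i$ and $R_jR_l$. Then $U=0$, and $\Omega$ is a nonzero constant times $(p\dot q-q\dot p)\e_i$.

\emph{The motion.} We proceed as in \cite{NR}. An analytic embedding of $\cS$ allows us to write each of the six components of $\cL$ as a finite sum of terms $\lambda\,\dd y$, with $\lambda$ and $y$ analytic. Since $\lambda\,\dd y=(\lambda+C)\dd y+C\,\dd(-y)$, we may assume $\lambda>0$ on $\overline{\cS'}$. Give each term a motor of the corresponding type, on its own discs, and set
\[
p+\mathrm iq=\eps\sqrt\lambda\,\exp(\mathrm i\omega y),\qquad\text{so that}\qquad p\,\dd q-q\,\dd p=\eps^2\omega\lambda\,\dd y.
\]
Fix $\eps$ small in terms of $\mathcal U$. The contributions of the motors to $(U,\Omega)$ add up, so suitable constants $\omega=O(1/a)$ give exactly $(U,\Omega)=\cL$. The power $\g_0$ of the motors is $a^3O(a^{-2})=O(a)$. It is analytic by the proof of Lemma~\ref{lem:reg}, which does not use symmetry. For small $a$, $\g-\g_0$ is thus an analytic metric on $\cS'$.

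\emph{The cost.} On a further small disc of the octant, take the field of rotation about its center, multiplied by a radial bump function. Extend it to the eight octants into a field $\bW$ that changes sign under each reflection. Its flow is analytic in time with values in every $C^k$. It is invariant under the three half turns, so it gives $U=\Omega=0$. The velocity field of each motor is invariant under some reflection, so it is $Q$-orthogonal to $\bW$.

Take $2k$ such fields with disjoint supports, $k$ being given by Theorem~\ref{thm:nash}. As for the core, the deformation $\exp(\sum b_l\bW_l)$ adds the power $a^3|\dot b|^2$, after a linear change of $b$. Embed the metric $a^{-3}(\g-\g_0)$ analytically and isometrically in $\R^k$. Then wrap each coordinate isometrically around a small circle. This gives an arbitrarily small analytic map $b:\cS'\to\R^{2k}$ with $a^3|\dd b|^2=\g-\g_0$, as required.
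\end{proof}

\subsection{Optimal strokes}

In this subsection the volume, and in (P) the mass, are prescribed arbitrarily. A \emph{physical swimmer} is an abstract swimmer realized on its whole shape manifold. A stroke is a closed Lipschitz path $\Gamma$ in $\cS$, with length $\ell(\Gamma)$ and displacement $\delta(\Gamma)=\int_\Gamma\cL$. Its action in time $T$ is $\frac12\int_0^T\g(\dot\s)\,\dd t$.

\subsubsection*{Comparison of the two fluids}

\begin{corollary}
Every physical swimmer in a potential flow with compact shape manifold has the same pair $(\g,\cL)$ as some Stokes swimmer. Over all physical swimmers of mass $m$ in a potential flow, the infimum of the action of a stroke of displacement $\delta\ne0$ and duration $T$ is $m\delta^2/(2T)$, and it is not attained.
\end{corollary}

\begin{proof}
The first statement is contained in Theorem~\ref{thm:main}. The strict lower bound follows from its third point and the Cauchy--Schwarz inequality. For the upper bound, realize $\cS=\R/\mathbb Z$ with $\cL=\delta\,\dd s$ and $\g=(m+\eps)\delta^2\dd s^2$.
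\end{proof}

In a Stokes flow the same example gives the infimum zero, in agreement with the asymptotics of \cite{AKO}.

\subsubsection*{Is there a best stroke?}

At constant power, the efficiency of a stroke in the sense of \cite[Subsection 3.3]{CGM} is proportional to $(\delta/\ell)^2$. For compact connected $\cS$, let $\kappa$ be the supremum of $\delta/\ell$ over the nonconstant strokes. A \emph{best stroke} attains it. An \emph{ideal motion} is a path $\R\to\cS$ of unit speed such that $\cL\dot\s=\kappa$ almost everywhere. Recall from \cite[Theorem 2.3]{CGM} that an unconstrained swimmer with $\dd\cL\not\equiv0$ is controllable.

\begin{corollary}
The following swimmers exist in each of the two fluids.
\begin{enumerate}
\item A controllable physical swimmer whose shape manifold is the 3-sphere and which has no best stroke.
\item For every analytic diffeomorphism $f$ of a compact connected manifold, a controllable physical swimmer whose ideal motions are exactly the orbits of a copy of the suspension flow of $f$.
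\end{enumerate}
In particular, the ideal motions can form a flow of positive entropy with no periodic orbit.
\end{corollary}

\begin{proof}
We use the calibration of a flow by a 1-form, as in \cite{Sullivan}. Fix $\kappa_0>0$ with $m\kappa_0^2<1$.

For the first point, take the round sphere of $\mathbb C^2$. Let $X$ be the unit field directed along $(\mathrm iz_1,\mathrm i\sqrt2z_2)$, and set
\[
\cL=4\kappa_0|z_1z_2|^2\,\g(X,\cdot),\qquad Z=\{|z_1|=|z_2|\}.
\]
For the second, let $Y$ be the mapping torus of $f$, with its suspension field $X$ and its closed form $\dd t$. Give $Y$ an analytic metric for which $X$ has unit length and is orthogonal to $\ker\dd t$. On $\cS=Y\times(\R/2\pi\mathbb Z)$, with the product metric and the angle $\vartheta$, set
\[
\cL=\tfrac12\kappa_0(1+\cos\vartheta)\,\dd t,\qquad Z=\{\vartheta=0\}.
\]

In both cases $Z$ is invariant under $X$. Moreover $\cL\dot\s\leqslant\kappa_0$ for unit vectors, with equality exactly when $\s\in Z$ and $\dot\s=X$. Long pieces of orbits in $Z$, closed by arcs of bounded length, show that $\kappa=\kappa_0$. So the ideal motions are the orbits in $Z$, and the best strokes are the closed ones. In the first case there is no closed orbit. In both cases $\dd\cL\not\equiv0$; on the sphere this follows from $\kappa>0$ and simple connectedness. Theorem~\ref{thm:main} realizes these swimmers.

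For the last claim, take for $f$ the product of a hyperbolic automorphism of the 2-torus and an irrational rotation of the circle.
\end{proof}

\subsubsection*{Optimal shape changes that are not smooth}

\begin{corollary}
In each of the two fluids, there is a physical swimmer with two degrees of freedom, and there are two of its shapes, with the following property. The shortest shape change between them with zero net displacement is unique up to parameterization, and at constant speed it is of class $C^2$ but not $C^3$.
\end{corollary}

\begin{proof}
Take the Euclidean plane with $\cL=\kappa_0(s_1^2-s_2^5)^2\,\dd s_2$. For small $\kappa_0>0$, Theorem~\ref{thm:main} realizes it on the unit disc. By \cite[Theorem 1.1]{CJM}, for small $\eps$, the curve $(t^{5/2},t)$, $0\leqslant t\leqslant\eps$, is the unique shortest path between its endpoints along which $\cL$ has zero integral. The same theorem states that its arc length parameterization is $C^2$ and not $C^3$.
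\end{proof}

\appendix

\section{Stability of Induced Structures}\label{app}

The statement below belongs to the Nash--Gromov theory of induced structures \cite{Gromov,DA}. We give a direct proof by G\"unther's method \cite{Gunther}, which also provides the local analyticity that we need.

Let $\cS$ be a compact analytic manifold with a smooth metric $\g$ and a smooth 1-form $\cL$, both analytic on an open set $\cS'$. Let $\nabla$ be the Levi-Civita connection of $\g$, and $\Delta=\nabla^i\nabla_i$. Let $G$ be a smooth field of symmetric bilinear forms and $A$ a smooth 1-form on an open subset $P$ of a Euclidean space.

For a map $F:\cS\to P$, the first variations of $F^*G$ and $F^*A$ in a direction $v$ can be written
\begin{equation}\label{eq:variation}
\nabla_iX_j+\nabla_jX_i+H_{ij}\qquad\text{and}\qquad\dd f+\beta,
\end{equation}
where $X=G(v,\dd F)$, $f=A(v)$, $\beta=\dd A(v,\dd F)$, and the symmetric tensor $H$ involves no derivative of $v$. We call $F$ \emph{regular} if the linear map $v\mapsto(X,H,f,\beta)$ is onto at every point.

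\begin{proposition}\label{prop:stab}
Let $F_0$ be a smooth regular map with $F_0^*G=\g$ and $F_0^*A=\cL$. If $(\tilde G,\tilde A)$ is analytic and close enough to $(G,A)$ in $C^\infty_{\rm loc}(P)$, there is a smooth map $\tilde F:\cS\to P$, analytic on $\cS'$ and close to $F_0$ in $C^2$, such that $\tilde F^*\tilde G=\g$ and $\tilde F^*\tilde A=\cL$.
\end{proposition}

\begin{proof}
Write $y=(X,f)$, $z=(H,\beta)$ and $\mathsf Dy=(\nabla_iX_j+\nabla_jX_i,\dd f)$. Set
\begin{gather*}
\mathcal D(F)=(F^*G-\g,\ F^*A-\cL),\qquad\mathcal Y(F)=\big(G(\Delta F,\dd F),\ A(\Delta F)\big),\\
\mathcal Z(F)=(\Delta-1)\mathcal D(F)-\mathsf D\mathcal Y(F).
\end{gather*}
Up to terms of lower order, both $\Delta\mathcal D(F)$ and $\mathsf D\mathcal Y(F)$ equal
\[
\big(G(\nabla_i\Delta F,\nabla_jF)+G(\nabla_j\Delta F,\nabla_iF),\ A(\nabla_i\Delta F)\big).
\]
So the third derivatives cancel, and $\mathcal Z$, like $\mathcal Y$, is a differential operator of order two.

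Let $\mathcal R$ be a smooth pointwise right inverse of $v\mapsto(y,z)$ at $F_0$. We look for $F=F_0+\mathcal Ru$, with $u=(y,z)$. At $u=0$, the linearization of $\mathcal D$ is $\mathsf Dy+z$. That of $\mathcal Y$ has principal part $\Delta y$, so it equals $(\Delta-1)y+\mathsf Tu$ for some linear operator $\mathsf T$ of order one. With $Y_0=\mathcal Y(F_0)$, define the second order operator $\mathcal N=(\mathcal N_1,\mathcal N_2)$ by
\[
\mathcal N_1(u)=\mathcal Y(F)-Y_0-\mathsf Tu,\qquad\mathcal N_2(u)=\mathcal Z(F)+\mathsf D(Y_0+\mathsf Tu).
\]
By construction,
\begin{equation}\label{eq:identity}
\mathsf D\mathcal N_1(u)+\mathcal N_2(u)=(\Delta-1)\mathcal D(F).
\end{equation}
It follows that $\mathcal N(0)=0$, and that the linearization of $\mathcal N$ at $0$ is
\[
(y,z)\mapsto\big((\Delta-1)y,\ (\Delta-1)z+[\Delta,\mathsf D]y\big).
\]
The commutator has order at most one. This triangular operator therefore has the principal part of $\Delta$, and is an isomorphism from $C^{2,1/2}$ onto $C^{0,1/2}$.

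Now replace $(G,A)$ by $(\tilde G,\tilde A)$ in $\mathcal D$, $\mathcal Y$ and $\mathcal Z$. Also replace $F_0$, $\mathcal R$, $Y_0$ and the coefficients of $\mathsf T$ by analytic approximations in the $C^\infty$ topology. The identity \eqref{eq:identity} still holds for the new operators. The new operator $\tilde{\mathcal N}$ is $C^1$ close to $\mathcal N$, as a map from a small ball of $C^{2,1/2}$ to $C^{0,1/2}$. By the inverse function theorem, it has a small zero $u$.

The second order system $\tilde{\mathcal N}(u)=0$ is strongly elliptic at this solution. Its coefficients are smooth on $\cS$ and analytic over $\cS'$. So $u$ is smooth by Schauder theory. It is analytic on $\cS'$ by Morrey's theorem \cite{Morrey}, according to which smooth solutions of analytic nonlinear elliptic systems are analytic. Let $\tilde F$ be the corresponding map. By \eqref{eq:identity}, the pair $(\tilde F^*\tilde G-\g,\ \tilde F^*\tilde A-\cL)$ lies in the kernel of $\Delta-1$, and hence vanishes.
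\end{proof}

\end{document}
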